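# On Accessibility and Differential Controllability Gramians: A Sharp Lower Bound on Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano, Besselink, and Scherpen relate positive definiteness of the differential controllability Gramian along an optimal state feedback to a rank condition that is stronger than strong accessibility. We determine how far this condition can be weakened for smooth systems. First, consider a backward closed-loop trajectory with bounded derivatives nearby, along which the dual variational system decays at a uniform rate $\mu$ and the Gramian grows at a uniform rate at most $\kappa$. If Lie brackets containing at most $r$ input vector fields span the state space and the Gramian is not positive definite, then $\kappa\ge(1+1/r)\mu$. Analytic examples attain this bound for every $r$. When all trajectories of a strongly accessible system have these rates, the Gramian is positive definite everywhere if $\kappa\le\mu$, and on an open dense set if $\kappa<3\mu/2$. Neither threshold can be improved. Second, if backward trajectories stay in compact sets and the dual system converges, ordinary accessibility already implies positive definiteness.

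## I. Introduction

Balanced truncation ranks the states of a linear system by their controllability and observability energies [2]. It requires positive definite Gramians, and for a stable system this requirement is equivalent to minimality. A nonlinear balancing theory [3], [4] needs a corresponding criterion.

In differential balancing [4], the energies belong to the variational system. Kawano, Besselink, and Scherpen [1] compute the differential controllability function along an optimal state feedback from a Gramian $P(x)$. Their criterion for $P(x)\succ0$ is a first-order rank condition, which does not involve brackets between input vector fields. They conclude that more than local strong accessibility is needed in general, and leave this gap for further study. Our objective is to find when the gap occurs.

### Literature Review

Accessibility is connected with the standard nonlinear energy functions in [5]. For differential Gramians along $u=0$, positive definiteness implies strong accessibility, and the missing brackets are pointed out in [6, Theorem 5.1 and Remark 5.2]. The converse fails there: $\dot x_1=-x_1+u$, $\dot x_2=-x_2+x_1^2$ has a singular Gramian at the origin. In [7], accessibility is related to differential Riccati equations for constant input matrices, under a diagonalizability assumption and over the field of meromorphic functions. The closest result to ours is [1, Corollary 4.7]. No example separating its rank condition from strong accessibility is given in [1].

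We borrow two ideas from smooth dynamics. A sufficient gap between tangential and normal growth rates forces a smooth invariant distribution to be integrable [8], [9]. Also, the Borel–Smale nilmanifold automorphisms [10], [8] have nonintegrable invariant distributions. In our problem the distribution can change rank, trajectories can be unbounded, and a splitting has to be derived from the Gramian equations.

### Contribution

The optimality of the feedback links the closed-loop variational dynamics to the dual dynamics. We use this link to show that higher-order brackets cannot leave the image of $P$ unless $P$ grows quickly. The results are as follows.

- Under the uniform bounds of Definition 3.1, we prove a lower bound on the growth of a Gramian that fails to be positive definite at a strongly accessible point. The bound is attained for every bracket order.
- We obtain optimal growth thresholds for positive definiteness everywhere and on an open dense set.
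- When backward trajectories stay in compact sets and the dual system converges, we show that ordinary accessibility suffices. For analytic systems of this kind, the gap in [1] disappears.

### Organization

Section II recalls the setting of [1]. Section III states the lower bound and its optimality, and Section IV treats bounded trajectories. Section V constructs the examples, and Section VI concludes. The remaining proofs are in the Appendix.

### Notation

The Euclidean norm and the induced matrix norm are $|\cdot|$, the standard basis vectors are $e_i$, and $P^+$ is the pseudoinverse of $P$. The entrywise derivative along a vector field $X$ is $\partial_X$, and $[X,Y]:=\partial_XY-\partial_YX$. Smooth means $C^\infty$.

## II. Preliminaries

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in W\subset\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where $W$ is a domain. For a feedback $k:W\to\mathbb R^m$, define

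$$\bar f:=f+gk,\qquad F:=-\bar f,\qquad K:=\frac{\partial k}{\partial x},$$

$$A:=\frac{\partial f}{\partial x}+\sum_{j=1}^m k_j\frac{\partial g_j}{\partial x},\qquad \bar A:=\frac{\partial\bar f}{\partial x}=A+gK.$$

Throughout, we work in the setting of [1, Corollary 4.7] with smooth data. That is, $f$, $g$, $k$, and a symmetric matrix function $P$ are smooth on $W$, the flow $\phi_t$ of $F$ maps $W$ into $W$ for all $t\ge0$, and

$$\partial_FP+AP+PA^\top=-gg^\top,\qquad KP=g^\top.\tag{2}$$

A *trajectory* always means a backward closed-loop trajectory $x(t)=\phi_t(x_0)$, $t\ge0$. The dual variational system along it is

$$\dot{\delta p}=A^\top(x(t))\,\delta p,\qquad \delta z=g^\top(x(t))\,\delta p.\tag{3}$$

The corollary in [1] asserts that any two of the following properties imply the third.

- **(C)** Every solution of (3) converges to zero.
- **(D)** For every $x_0\in W$, $\delta z\equiv0$ implies $\delta p(0)=0$.
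- **(P)** $P\succ0$ on $W$.

Let $\mathcal L_r(x)$ be the span at $x$ of the iterated brackets of $\bar f,g_1,\dots,g_m$ in which the $g_j$ occur at least once and at most $r$ times in total. The $g_j$ themselves are included. Since the strong accessibility distribution [11] is feedback invariant, it equals $\bigcup_r\mathcal L_r(x)$. We call (1) *strongly accessible* at $x$ if this space is $\mathbb R^n$, and *accessible* at $x$ if this space and $\bar f(x)$ together span $\mathbb R^n$.

Property (D) corresponds to $r=1$. Indeed, replacing $A^\top$ in (3) by $\bar A^\top=A^\top+K^\top g^\top$ does not change the solutions with zero output. After this replacement, the $i$th derivative of $\delta z_j$ is $(-1)^i\delta p^\top\mathrm{ad}_{\bar f}^ig_j$. Hence, for analytic data, (D) holds at $x_0$ if and only if $\mathcal L_1(x_0)=\mathbb R^n$.

Along a trajectory, write $P(t):=P(x(t))$. Let $\Theta(t,s)$ be the transition matrix of (3), and let $M(t,s)$ be that of $\dot v=-\bar A(x(t))v$. Thus $M(t,0)=\partial\phi_t(x_0)/\partial x_0$.

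**Lemma 2.1.** Along every trajectory and for $t\ge s\ge0$, the following hold.

1. $M(t,s)P(s)=P(t)\Theta(t,s)$. In particular, $M(t,s)$ maps $\operatorname{im}P(s)$ onto $\operatorname{im}P(t)$.
2. If $\delta p(s)\in\ker P(s)$, then $\delta p(t)\in\ker P(t)$ and $\delta p(t)^\top M(t,s)=\delta p(s)^\top$.
3. If $\Theta(t,s)^\top P(t)\Theta(t,s)\to0$ as $t\to\infty$, then

$$P(s)=\int_s^\infty\Theta(t,s)^\top g(x(t))g(x(t))^\top\Theta(t,s)\,dt\succeq0.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 2.2.** The differential controllability function $E_{d\mathcal C}$ of [1] is the infimum of $\frac12\|\delta u\|_{L_2}^2$ over inputs steering $\dot{\delta x}=A\delta x+g\delta u$ from $\delta x(-\infty)=0$ to $\delta x(0)=\delta x_0$ along the closed-loop solution. Under (C) and (4), it equals $\frac12\delta x_0^\top P(x_0)^+\delta x_0$ on $\operatorname{im}P(x_0)$ and $+\infty$ elsewhere. The lower bound follows by applying the Cauchy–Schwarz inequality to

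$$\delta p(0)^\top\delta x_0=\int_0^\infty\delta z(t)^\top\delta u(-t)\,dt,$$

and finite-horizon minimum-energy inputs approach it. Thus (P) means that $E_{d\mathcal C}$ is a finite, positive definite quadratic form. ◁

## III. A Lower Bound on the Growth of the Gramian

In this section, we first quantify the convergence of (3) and the growth of $P$. We then bound their ratio and state that the bound is optimal.

### A. Decay and Growth Rates

Let $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ be the singular values of $P(t)$.

**Definition 3.1.** A trajectory *has rates* $(\mu,\kappa)$, where $\mu>0$ and $\kappa\ge0$, if there are $\rho>0$ and $c\ge1$ such that the balls $B_t:=\{y:|y-x(t)|\le\rho\}$ lie in $W$ and, for all $t\ge s\ge0$,

1. $|\bar A(x(t))|\le c$, $|K(x(t))|\le c$, and $A$ and $\bar A$ are $c$-Lipschitz on $B_t$;
2. $|\Theta(t,s)|\le ce^{-\mu(t-s)}$;
3. $|P|\le ce^{\kappa t}$ on $B_t$, and $\lambda_i(t)\le ce^{\kappa(t-s)}(1+\lambda_i(s))$ for all $i$.

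The constants may depend on the trajectory, so it suffices to check these conditions after some finite time. If $P$ is bounded on $\bigcup_tB_t$, then item 3) holds with $\kappa=0$. In particular, the definition covers stable linear systems with constant $P$ and $K$, even when their backward trajectories are unbounded.

### B. The Lower Bound

**Theorem 3.2.** For the system (1), suppose that the trajectory from $x_0$ has rates $(\mu,\kappa)$, and let $r\ge1$. If $\kappa<(1+1/r)\mu$, then (4) holds and

$$\mathcal L_r(x_0)\subset\operatorname{im}P(x_0).$$

Consequently, if $\mathcal L_r(x_0)=\mathbb R^n$ and $P(x_0)$ is not positive definite, then

$$\kappa\ge\Bigl(1+\frac1r\Bigr)\mu.\tag{5}$$

*Proof.* See Appendix B. ∎

When the rates hold on all of $W$, we obtain two statements that do not involve the bracket order.

**Corollary 3.3.** Suppose that (1) is strongly accessible on $W$ and that every trajectory has rates $(\mu,\kappa)$.

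1. If $\kappa\le\mu$, then $P\succ0$ on $W$.
2. If $\kappa<3\mu/2$, then $P\succ0$ on an open dense subset of $W$.

*Proof.* See Appendix C. ∎

### C. Optimality

**Theorem 3.4.** Let $\mu>0$. The following systems exist in the setting of Section II, and all of them satisfy (C).

1. For each $r\ge1$, there is an analytic system with $n\le3$, $m\le2$, and $\mathcal L_r=\mathbb R^n$ on $W$, such that some trajectory has rates $(\mu,(1+1/r)\mu)$ and $P$ is nowhere positive definite.
2. For each $\kappa>\mu$, there is a smooth strongly accessible system on $\mathbb R^3$ such that every trajectory has rates $(\mu,\kappa)$ and $P$ is singular on a plane.
3. There is a smooth strongly accessible system on a domain in $\mathbb R^{16}$ such that every trajectory has rates $(\mu,3\mu/2)$ and $P$ is singular everywhere.

*Proof.* See Sections V-A to V-D. ∎

In item 3), formula (4) holds. By Remark 2.2, this system has, at every state, directions of infinite differential controllability energy, although it is strongly accessible.

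**Remark 3.5.** For $r=1$ and analytic data, Theorem 3.2 recovers the implication from (C) and (D) to (P) in [1], for rates with $\kappa<2\mu$. The scalar example in Section V-B shows that this implication fails at $\kappa=2\mu$. Some restriction on the growth of $P$ is therefore needed in [1, Corollary 4.7] as well. ◁

## IV. Positive Definiteness along Bounded Trajectories

For bounded trajectories, no rates have to be assumed, and even strong accessibility can be weakened.

**Theorem 4.1.** For the system (1), suppose that

1. every trajectory is contained in a compact subset of $W$;
2. property (C) holds.

Then each trajectory converges to a hyperbolic equilibrium $x^*$ of $\bar f$, and $\operatorname{rank}P(x_0)$ equals the rank of the controllability matrix of $(A(x^*),g(x^*))$. If (1) is accessible at $x_0$, then $P(x_0)\succ0$. For analytic data, accessibility, strong accessibility, (D), and positive definiteness of $P$ are equivalent at each $x_0$.

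*Proof.* See Appendix D. ∎

**Remark 4.2.** Section V-E gives two limits to this theorem, both with analytic data and bounded trajectories. First, convergence in (C) cannot be weakened to boundedness. Second, strong accessibility and (P) do not imply (C). Thus accessibility can replace (D) when deducing positive definiteness, but not when deducing convergence. ◁

## V. Examples

### A. A Common Construction

Suppose that $F$, $P$, and $k$ satisfy

$$\partial_FP-\frac{\partial F}{\partial x}P-P\frac{\partial^\top F}{\partial x}=PK^\top KP.\tag{6}$$

Set $g:=PK^\top$ and $f:=-F-gk$. Then $A=-\partial F/\partial x-PK^\top K$, and (2) holds. Replacing $(F,k)$ by $(\omega F,\sqrt\omega\,k)$ multiplies both rates by $\omega>0$, so one value of $\mu$ is enough.

Let $X_1,\dots,X_n$ be a frame with $[F,X_i]=-\alpha_iX_i$, and let $\theta_i$ be the rows of $[X_1\cdots X_n]^{-1}$. Take

$$P=\sum_i\pi_iX_iX_i^\top,\qquad K^\top K=\sum_i\eta_i\theta_i^\top\theta_i$$

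with scalar functions $\pi_i$ and $\eta_i$. Then (6) becomes

$$\partial_F\pi_i-2\alpha_i\pi_i=\eta_i\pi_i^2,\qquad i=1,\dots,n.\tag{7}$$

Since $gKX_i=\eta_i\pi_iX_i$, each $\eta_i\pi_iX_i$ is a combination of the $g_j$ with smooth coefficients. The same identity shows that (3) decouples as

$$\frac{d}{dt}(\delta p^\top X_i)=-(\alpha_i+\eta_i\pi_i)\,\delta p^\top X_i.\tag{8}$$

If all $\eta_i>0$, a suitable $k$ exists by Nash's theorem [12]: every smooth Riemannian manifold, compact or not, has a smooth isometric embedding into some $\mathbb R^m$.

### B. Equality in (5) for Every Bracket Order

For $r=1$, take $W=(0,\infty)$ and

$$F=x,\qquad P=-\frac{1+x^2}{2},\qquad k=-2\arctan x.$$

Then (6) holds, $g=1$, and $A=-1+2/(1+x^2)$. The last term is integrable along $x(t)=x_0e^t$, so every trajectory has rates $(1,2)$. Properties (C) and (D) hold, but $P<0$.

For $r\ge2$, take $W=\{x\in\mathbb R^3:x_1>1\}$ and $w=x_1+\mathrm ix_2$. Using the principal branch, define

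$$F=(x_1,x_2,rx_3)^\top,\qquad k_1+\mathrm ik_2=\frac{2}{\sqrt{r-1}}\,w^{(1-r)/2}.$$

The Martinet-type frame $X_1=e_1+x_2^{r-1}e_3$, $X_2=e_2$, $X_3=e_3$ has $\alpha=(1,1,r)$. The Cauchy–Riemann equations give $\eta=(r-1)|w|^{-r-1}(1,1,0)$. Hence $\pi=|w|^{r+1}(1,1,0)$ solves (7), and $P$ has rank two everywhere.

Since $\mathrm{ad}_{X_2}^{r-1}X_1=(r-1)!\,e_3$, we have $\mathcal L_r=\mathbb R^3$ on $W$. By (8), each $\delta p^\top X_i$ is a constant multiple of $e^{-rt}$. As $x_2(t)=x_2(0)e^t$, this gives $\delta p(t)=O(e^{-t})$, so (C) holds. Finally,

$$A=-rI-(r-1)x_2^{r-1}e_3e_1^\top .$$

Along $x(t)=(2e^t,0,0)^\top$, we have $A=-rI$ and $P=(2e^t)^{r+1}\operatorname{diag}(1,1,0)$. With $\rho=1/2$, this trajectory has rates $(r,r+1)$. This proves item 1) of Theorem 3.4.

### C. Optimality of the Threshold $\kappa=\mu$

This example has a Grushin-type degeneracy. Let $r\ge3$ be odd. In coordinates $(\sigma,y,z)$ on $\mathbb R^3$, let $h:=1+y^{r-1}$ and

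$$F=\partial_\sigma+y\partial_y+rz\partial_z .$$

The coordinate frame has $\alpha=(0,1,r)$, and (7) is solved by

$$\pi=e^{(r+1)\sigma}\bigl(1,\,1,\,y^{r-1}h\bigr),\qquad \eta=e^{-(r+1)\sigma}\Bigl(r+1,\,r-1,\,\frac{r-1}{h^2}\Bigr).$$

Choose $k$ by Nash's theorem. The fields $\partial_\sigma$, $\partial_y$, and $y^{r-1}\partial_z$ are smooth combinations of the $g_j$, so $\mathcal L_r=\mathbb R^3$. The Gramian is singular exactly on $y=0$.

As the state, take $x=(\sigma,y,z/\chi(y))$, where $\chi>0$ is smooth, equals $1$ for $|y|\le1$, and equals $y^{r-1}$ for $|y|\ge2$. We check that every trajectory has rates $(r,r+1)$ in these coordinates.

Suppose that $y(0)=0$. The unit balls around the trajectory lie in $|y|\le1$. There $\bar A$ is constant, $P=\operatorname{diag}\pi$, $K^\top K=\operatorname{diag}\eta$, and

$$A=-\operatorname{diag}\bigl(r+1,\,r,\,r+(r-1)\beta\bigr),\qquad \beta:=1-1/h .$$

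All three items of Definition 3.1 follow.

Suppose that $y(0)\ne0$. The unit balls eventually lie in $|y|>2$, where

$$F=(1,x_2,x_3)^\top,\qquad X_2=e_2-(r-1)\frac{x_3}{x_2}e_3,\qquad y^{r-1}X_3=e_3.$$

Rescale the third frame vector to $e_3$. Its data become

$$\alpha_3=1,\qquad \pi_3=e^{(r+1)\sigma}/\beta,\qquad \eta_3=(r-1)\beta^2e^{-(r+1)\sigma}.$$

The ratio $x_3/x_2$ is constant along the trajectory. Hence the frame, its inverse, the products $\eta_i\pi_i$, and their first derivatives are uniformly bounded on these balls, and so is $K$. This gives item 1). The decay coefficients in (8) are $r+1$, $r$, and $r-(r-1)/h$. Since $1/h$ is integrable along the trajectory, item 2) holds. All singular values of $P$ on the balls are comparable to $e^{(r+1)t}$, which gives item 3).

Taking $r$ large proves item 2) of Theorem 3.4.

### D. Optimality of the Threshold $\kappa=3\mu/2$

We start from the Borel–Smale construction [10], [8]. Let $\mathbb H$ be the group of real upper unitriangular $3\times3$ matrices. The two real embeddings of $\mathbb Z[\sqrt3]$ identify the unitriangular matrices over this ring with a cocompact lattice in $\mathbb H\times\mathbb H$.

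Multiply the entries $(1,2)$, $(2,3)$, $(1,3)$ of the first factor by $e^\tau,e^\tau,e^{2\tau}$, and those of the second factor by the reciprocals. These maps form a one-parameter group of automorphisms. At $e^\tau=2+\sqrt3$ the lattice is preserved, because this number is a unit whose conjugate is its reciprocal.

The suspension is a compact connected seven-dimensional manifold $\Sigma$. The invariant vector fields give a global frame $V,Y_1,Y_2,Z,Y_1',Y_2',Z'$ with $[Y_1,Y_2]=Z$. Choosing the sign of $V$ suitably, these fields are eigenvectors of $-\mathrm{ad}_V$ with eigenvalues

$$0,\ 1,\ 1,\ 2,\ -1,\ -1,\ -2 .$$

Embed $\Sigma$ in $\mathbb R^{15}$. Since $\Sigma$ is parallelizable, its normal bundle is stably trivial. Its rank exceeds $\dim\Sigma$, so it is trivial. A tubular neighborhood can therefore be identified with $\Sigma\times\{\zeta\in\mathbb R^8:|\zeta|<1\}$. Let $W\subset\mathbb R^{16}$ be the product of this neighborhood with a line having coordinate $\sigma$, and set

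$$F=\partial_\sigma+V-\sum_{j=1}^8\zeta_j\partial_{\zeta_j}.$$

Extend the frame by $\partial_\sigma$ and the $\partial_{\zeta_j}$. Then $\alpha_i=2$ for $Z$, and $\alpha_i\le1$ for the other fifteen fields. Define

$$(\pi_i,\eta_i)=\begin{cases}(0,\ e^{-3\sigma})&\text{for }Z,\\ \bigl(e^{3\sigma},\ (3-2\alpha_i)e^{-3\sigma}\bigr)&\text{otherwise.}\end{cases}$$

This solves (7), and Nash's theorem provides $k$. Every frame field except $Z$ is a smooth combination of the $g_j$, and $Z=[Y_1,Y_2]$. Thus $\mathcal L_2=\mathbb R^{16}$, whereas $\operatorname{rank}P=15$ everywhere.

The decay coefficients in (8) are $2$ for $Z$ and $3-\alpha_i\ge2$ otherwise. The frame, $F$, $A$, $e^{-3\sigma}P$, and $e^{3\sigma}K^\top K$ do not depend on $\sigma$. Along any trajectory, $\dot\sigma=1$ and the other coordinates stay in a compact subset of the tubular neighborhood. Hence every trajectory has rates $(2,3)$, which proves item 3) of Theorem 3.4.

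### E. Two Limits of Theorem 4.1

*Bounded dual solutions are not enough.* On $\mathbb R^4$, take

$$F=-\tfrac12x_1e_1,\qquad k=x_1(1,x_2,x_3)^\top,\qquad X=[\,e_1\ \ e_2\ \ e_3+x_2e_4\,],$$

$$J:=KX,\qquad S:=\operatorname{diag}(0,1,1)+J^\top J\succeq I,\qquad P:=XS^{-1}X^\top .$$

With $\Gamma:=\operatorname{diag}(\frac12,0,0)$, we have $[F,X]=X\Gamma$ columnwise and $-\partial_FJ+J\Gamma=J/2$. Thus $-\partial_FS+S\Gamma+\Gamma S=J^\top J$, which gives (6). All trajectories are bounded, and $P$ has rank three.

Along (3), $\delta p^\top P\delta p$ is nonincreasing by (2), and $\delta p_4$ is constant because $Ae_4=0$. Since $P+e_4e_4^\top\succ0$, every dual solution is bounded.

The system is nevertheless strongly accessible. We have $g=XS^{-1}J^\top$, and $x_1J^{-\top}$ is polynomial, so the columns of $x_1X$ are smooth combinations of the $g_j$. The bracket of the last two columns is $x_1^2e_4$. Hence each $x_1^2e_i$ is a smooth combination of brackets of the $g_j$, which settles $x_1\neq0$. The first component of $g_1$ is $(S^{-1})_{11}>0$, so on $x_1=0$ the field $\mathrm{ad}_{g_1}^2(x_1^2e_i)$ is a nonzero multiple of $e_i$.

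*Strong accessibility and (P) do not imply (C).* On $\mathbb R^2$, take

$$P=I,\qquad k=\Bigl(x_1,\frac{(x_1+x_2)^2}{2}\Bigr)^\top,\qquad F=-\nabla\Bigl(\frac{x_1^2}{4}+\frac{(x_1+x_2)^4}{24}\Bigr).$$

Then (6) holds, and trajectories are bounded because the potential is proper. The fields $g_1=e_1$ and $[g_1,g_2]=e_1+e_2$ span $\mathbb R^2$. At the equilibrium $0$, however, $A=\operatorname{diag}(-\frac12,0)$, so (C) fails.

## VI. Conclusion

We have determined when accessibility can replace the rank condition of [1] as a test for positive definiteness. If trajectories stay in compact sets and the dual system converges, ordinary accessibility suffices. Under the uniform bounds of Definition 3.1, strong accessibility of order $r$ suffices below the growth rate $(1+1/r)\mu$ and can fail at that rate. The resulting thresholds $\mu$ and $3\mu/2$ are also optimal. We have not determined whether the condition on individual singular values in Definition 3.1 can be removed when $P$ is unbounded.

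## Appendix

### A. Proof of Lemma 2.1

Since $gg^\top=gKP$, equation (2) gives

$$\partial_FP=-\bar AP-PA^\top.\tag{9}$$

Thus both sides of the identity in item 1) solve $\dot Y=-\bar AY$ with $Y(s)=P(s)$.

In item 2), item 1) gives $P(t)\delta p(t)=0$. Hence $g^\top\delta p=KP\delta p=0$ and $\dot{\delta p}=\bar A^\top\delta p$. It follows that $\delta p(t)^\top M(t,s)$ is constant.

For item 3), integrate $\frac{d}{dt}(\Theta^\top P\Theta)=-\Theta^\top gg^\top\Theta$. ∎

### B. Proof of Theorem 3.2

Increasing $\kappa$ if necessary, assume that $a:=\kappa-\mu$ lies in $[0,\mu/r)$. Fix $b$ and $\nu$ with

$$a<b,\qquad rb<\nu<\mu .$$

Since $\kappa<2\mu$, formula (4) holds for all $s$. Thus $P(t)\succeq0$, and its rank $d$ is constant by Lemma 2.1. Below, $C$ denotes constants independent of $t$, $s$, and $\varepsilon$.

*Step 1: Reduction to fields in the image of $P$.* Let $\mathcal P_1$ consist of the fields $P\xi$ with $\xi:W\to\mathbb R^n$ smooth. Let $\mathcal P_q$ be the real span of their brackets of length $q$. We have $g_j\in\mathcal P_1$, and (9) gives

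$$[\bar f,P\xi]=P\bigl(A^\top\xi+\partial_{\bar f}\xi\bigr).$$

By the Jacobi identity, $[\bar f,\mathcal P_q]\subset\mathcal P_q$. Hence a bracket with $q\ge1$ occurrences of the $g_j$ belongs to $\mathcal P_q$, and it suffices to prove

$$Z(x_0)\in\operatorname{im}P(x_0)\qquad\text{for all }Z\in\mathcal P_q,\ q\le r.\tag{10}$$

If $d=0$, all fields in $\mathcal P_1$ vanish at $x_0$, and so do their brackets. We therefore assume $d\ge1$.

*Step 2: The positive eigenvalues stay away from zero.* Let $P(t)\xi=\lambda\xi$ with $|\xi|=1$ and $\lambda>0$. For $0\le s\le t$, put $\psi(s):=M(t,s)^\top\xi$. Then $\dot\psi=\bar A^\top\psi$, and Lemma 2.1 and (9) give

$$P(s)\psi(s)=\lambda\Theta(t,s)^\top\xi,\qquad \frac{d}{ds}(\psi^\top P\psi)=|KP\psi|^2 .$$

Integrating over $[0,t]$ and using $P=PP^+P$ at $s=0$ yields

$$\lambda\le\lambda^2\Bigl(c^2|P(0)^+|+\frac{c^4}{2\mu}\Bigr).$$

Thus $\lambda_d(t)$ has a positive lower bound. Item 3) of Definition 3.1 now implies

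$$\lambda_i(t)\le Ce^{\kappa(t-s)}\lambda_i(s),\qquad i\le d.\tag{11}$$

*Step 3: Growth along the image.* We claim that

$$|M(t,s)v|\le Ce^{b(t-s)}|v|,\qquad v\in\operatorname{im}P(s).\tag{12}$$

Choose $T_0>0$ with $dc\le e^{(b-a)T_0}$, and let $t_l:=s+lT_0$. At each $t_l$, choose an orthonormal eigenbasis of $\operatorname{im}P(t_l)$, ordered as the $\lambda_i$. Let $m^{(l)}_{ij}$ be the entries of the restriction of $M(t_{l+1},t_l)$ in these bases. Lemma 2.1 and the bound on $\bar A$ give

$$|m^{(l)}_{ij}|\le ce^{-\mu T_0}\frac{\lambda_i(t_{l+1})}{\lambda_j(t_l)},\qquad |m^{(l)}_{ij}|\le e^{cT_0}.\tag{13}$$

An entry of a product of $N$ consecutive matrices is a sum over $d^{N-1}$ index paths $i_0,\dots,i_N$. Call a segment from $l$ to $l'\ge l$ a loop if $i_l=i_{l'}$. On a loop, the first bound in (13) telescopes, so by (11) the loop contributes a factor of at most $C(ce^{aT_0})^{l'-l}$.

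Decompose a path by following it to the last occurrence of its current index, taking one further step, and repeating. This produces at most $d$ loops and $d-1$ single steps. Apply the second bound in (13) to the single steps. Since $ce^{aT_0}\ge1$, the whole path contributes at most $C(ce^{aT_0})^N$. The norm of the product is therefore at most

$$C(dce^{aT_0})^N\le Ce^{bNT_0}.$$

A remaining interval shorter than $T_0$ changes only the constant. This proves (12).

*Step 4: Growth transverse to the image.* At each time, write $v=v^\parallel+v^\perp$ for the orthogonal decomposition into $\operatorname{im}P$ and $\ker P$. Item 2) of Lemma 2.1 with $\delta p(s)=v^\perp$ gives $|v^\perp|^2=\delta p(t)^\top(M(t,s)v)^\perp$. Hence

$$|(M(t,s)v)^\perp|\ge c^{-1}e^{\mu(t-s)}|v^\perp|.\tag{14}$$

Suppose that (10) fails. Then a single bracket $Z$ of length $q\le r$ of fields in $\mathcal P_1$ has $Z(x_0)^\perp\ne0$. By (12) and (14), we can choose $T>0$ such that, with $\Lambda:=e^{\nu T}$ and $M_l:=M((l+1)T,lT)$,

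$$|(M_lv)^\perp|\ge(\Lambda+1)|v^\perp|,\qquad |(M_lv)^\parallel|\le\tfrac12\Lambda|v^\parallel|+e^{cT}|v^\perp|$$

for all $l$ and $v$. Next choose $H$ with $H\Lambda/2\ge e^{cT}+1$ and $|Z(x_0)^\parallel|<H|Z(x_0)^\perp|$.

For a second initial state $y$, let $\Delta(t):=\phi_t(y)-x(t)$ and $\Delta_l:=\Delta(lT)$. As long as $|\Delta|\le\rho_1\le\rho$, the Lipschitz bound gives $|\dot\Delta+\bar A(x(t))\Delta|\le c\rho_1|\Delta|$. By Gronwall's inequality, we can fix $\rho_1>0$, with $c^2\rho_1\le b-a$, such that

$$|\Delta_{l+1}-M_l\Delta_l|\le\frac{|\Delta_l|}{1+H}$$

whenever $|\Delta|\le\rho_1$ on $[lT,(l+1)T]$. If also $|\Delta_l^\parallel|\le H|\Delta_l^\perp|$, this error is at most $|\Delta_l^\perp|$, and therefore

$$|\Delta_{l+1}^\perp|\ge\Lambda|\Delta_l^\perp|,\qquad |\Delta_{l+1}^\parallel|\le H\Lambda|\Delta_l^\perp|\le H|\Delta_{l+1}^\perp| .$$

By induction, if $|\Delta_0^\parallel|\le H|\Delta_0^\perp|$ and $|\Delta|\le\rho_1$ on $[0,lT]$, then

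$$e^{\nu lT}|\Delta_0^\perp|\le\rho_1.\tag{15}$$

*Step 5: Comparison along a commutator path.* We use the following formula [13]. For a bracket $Z$ of length $q$ of smooth fields, the corresponding iterated commutator of their time-$\varepsilon$ flows sends $x_0$ to

$$y_\varepsilon=x_0+\varepsilon^qZ(x_0)+o(\varepsilon^q).$$

The number of flow segments is independent of $\varepsilon$. Thus $x_0$ is joined to $y_\varepsilon$ by a piecewise smooth path $\gamma:[0,\ell]\to W$ with

$$\ell\le C\varepsilon,\qquad \gamma'(s)=P(\gamma(s))\xi(s),\qquad |\xi(s)|\le C.$$

Let $\tau$ be the first time at which $\max_s|\phi_t(\gamma(s))-x(t)|=\rho_1$, with $\tau=\infty$ if there is none. For small $\varepsilon$, we have $\tau>0$, and (15) applies to $y=y_\varepsilon$ whenever $lT\le\tau$. Consequently $\tau$ is finite and

$$e^{\nu\tau}\le C\varepsilon^{-q}.\tag{16}$$

Let $\Theta_s(t)$ be the dual transition matrix from time $0$ along the trajectory starting at $\gamma(s)$. Up to time $\tau$, its coefficient matrix differs from $A^\top(x(t))$ by at most $c\rho_1$. Variation of constants and Gronwall's inequality give $|\Theta_s(t)|\le ce^{(-\mu+c^2\rho_1)t}$. Applying Lemma 2.1 to that trajectory, we obtain for $t\le\tau$

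$$\Bigl|\frac{\partial}{\partial s}\phi_t(\gamma(s))\Bigr|=\bigl|P(\phi_t(\gamma(s)))\,\Theta_s(t)\,\xi(s)\bigr|\le Ce^{(a+c^2\rho_1)t}\le Ce^{bt}.$$

Integrating in $s$ at $t=\tau$ and using (16) yields

$$\rho_1\le C\varepsilon e^{b\tau}\le C\varepsilon^{1-qb/\nu}.$$

Since $qb<\nu$, the right-hand side tends to zero with $\varepsilon$. This contradiction proves (10). ∎

### C. Proof of Corollary 3.3

If $\kappa\le\mu$, Theorem 3.2 applies for every $r$ at every point, which gives item 1).

For item 2), the rank of $P$ is locally constant on an open dense set $U\subset W$. On each component of $U$, $\operatorname{im}P$ is a smooth distribution spanned by $\mathcal P_1$. It is involutive by (10) with $r=2$, so it contains the values of every $\mathcal P_q$. By Step 1, it contains every $\mathcal L_r$ and hence equals $\mathbb R^n$. Together with (4), this gives $P\succ0$ on $U$. ∎

### D. Proof of Theorem 4.1

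The function $F(x(t))=M(t,0)F(x_0)$ is bounded. For $\delta p(0)\in\ker P(x_0)$, Lemma 2.1 and (C) give

$$\delta p(0)^\top F(x_0)=\delta p(t)^\top F(x(t))\to0 .$$

Thus $F(x_0)=P(x_0)\xi$ for some $\xi$, and so $F(x(t))=P(t)\Theta(t,0)\xi\to0$. The limit set of the trajectory therefore consists of equilibria in $W$.

At an equilibrium, (C) says that $A$ is Hurwitz, and (9) gives $\bar AP=-PA^\top$. Hence $\operatorname{im}P$ is invariant under $\bar A$, and the eigenvalues of the restriction have positive real parts. Since $\operatorname{im}g\subset\operatorname{im}P$, the matrices $\bar A$ and $A$ induce the same map on $\mathbb R^n/\operatorname{im}P$, whose eigenvalues have negative real parts. Every equilibrium is thus hyperbolic and isolated. The limit set is connected, so it is a single point $x^*$.

Now $A(x(t))$ converges to the Hurwitz matrix $A(x^*)$, which gives item 2) of Definition 3.1 for some $\mu>0$. Compactness gives items 1) and 3) with $\kappa=0$. By Theorem 3.2, $P(x_0)\succeq0$ and its image contains every $\mathcal L_r(x_0)$. It also contains $\bar f(x_0)$, as shown above. Accessibility at $x_0$ therefore implies $P(x_0)\succ0$.

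By Step 2 of Appendix B, $\operatorname{rank}P(x^*)=\operatorname{rank}P(x_0)$. By (2), $P(x^*)$ is the controllability Gramian of $(A(x^*),g(x^*))$, which proves the rank formula.

Finally, $P(x_0)\succ0$ and (4) imply (D) at $x_0$. For analytic data, this gives $\mathcal L_1(x_0)=\mathbb R^n$, hence strong accessibility, and hence accessibility. ∎
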